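# ROTATION-COORDINATE DENSITY ESTIMATION WITH FINITELY MANY POLES: UNIFORM RATES AND RADON–HURWITZ NUMBERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Rotation-coordinate estimators smooth data on $\mathbb S^d$ through a section of $SO(d+1)\to\mathbb S^d$. We determine how far they can be improved by changing the section and the pole correction. We assume one fixed, locally Lipschitz section with finitely many poles, a compactly supported kernel, one bandwidth, and corrections confined to the smoothing window. For Hölder densities of order $\beta$, the best worst-case pointwise mean squared error has order $n^{-2\beta/(2\beta+d+\kappa_d)}$, where $\kappa_d$ is a homotopy invariant of the tangent bundle. It vanishes for $d=3,7$. For every other $d\ge2$ with $d\not\equiv15\pmod{16}$ we prove $\kappa_d=d-\rho(d+1)$, where $\rho$ is the Radon–Hurwitz function. This formula fails on $\mathbb S^{15}$, where $\kappa_{15}=7$. In the remaining dimensions we give upper and lower bounds for $\kappa_d$.

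**Keywords.** Directional statistics, kernel density estimation, rotation coordinates, lower bounds, vector fields on spheres.

**2020 Mathematics Subject Classification.** Primary 62G07; Secondary 62R30, 57R25.

## 1. INTRODUCTION

The difficulty of estimating a density is usually decided by its smoothness $\beta$ and by the dimension $d$ of the sample space. The pointwise minimax mean squared error has order $n^{-2\beta/(2\beta+d)}$; see [22] for the general theory. Intrinsic kernel estimators on spheres and other manifolds follow the Euclidean pattern [12, 17, 5]. Different rates occur where the domain itself becomes thin [6], but a sphere has no such points.

Djaouani and Djerfi [9] proposed to attach a rotation to each point of $\mathbb S^2$ and to smooth with the distance of $SO(3)$. They obtain the rate $n^{-2/3}$ at each fixed point other than the two poles of their section. Near the poles they normalize by the local kernel mass, and they support this correction by simulations. They also suggest extending the construction to other homogeneous spaces. It is classical that singularities are unavoidable unless the sphere is parallelizable, and related discontinuities have been studied in equivariant learning [10]. Those statements are qualitative and do not give the statistical cost of a singularity.

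Here we compute that cost on $\mathbb S^d$, $d\ge2$. When the section, the bandwidth and the correction are all optimized, the largest mean squared error over the sphere and over a Hölder ball has order
$$n^{-2\beta/(2\beta+d+\kappa_d)}.\tag{1.1}$$
The integer $\kappa_d$ is the least dimension of a complex through which the clutching map of $T\mathbb S^d$ factors up to homotopy. For even $d$, the method therefore behaves as if the data had dimension $2d-1$. For odd $d$, the loss depends on the power of $2$ dividing $d+1$.

The result concerns the following class of procedures. There is one locally Lipschitz section with finitely many poles, independent of $n$. There is one deterministic bandwidth, and the kernel has compact support. Away from the poles the kernel may be multiplied by any polynomial of bounded degree. Near the poles any deterministic weights supported in the smoothing window are allowed. The Gaussian kernel used in the simulations of [9] is not covered.

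The closest topological work is on reductions of the structure group of $T\mathbb S^d$, by Adams [1] and by Čadek and Crabb [8]. The inequality $\kappa_d\ge d-\rho(d+1)$ follows from Adams's theorem by the argument of [8, Proposition 3.1]. A reduction to a subgroup does not by itself give the reverse inequality, since the subgroup usually has far too large a dimension. The bounds $\kappa_d\le d-2$ for odd $d$ and $\kappa_d\le d-4$ for $d\equiv3\pmod 4$, $d\ge7$, are implicit in the cell structures of the unitary and symplectic groups [13]. We have not found the values for $d\equiv7\pmod{16}$, $d\ge23$, or for $d=15$ in the literature.

Our results are these:

- every estimator in the class has worst-case risk at least of order (1.1);
- a section with at most one pole attains (1.1), with the correction of [9] if $\beta\le1$, with an additional boundary kernel in an arbitrarily small cap if $1<\beta\le2$, and with local polynomials outside that cap if $\beta>2$;
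- $\kappa_d=\max\{d-\rho(d+1),0\}$ whenever $d\not\equiv15\pmod{16}$;
- $\kappa_{15}=7$, one more than this formula predicts, while for larger $d\equiv15\pmod{16}$ we obtain only bounds, which differ by $O(\log\log d)$.

Section 2 relates $\kappa_d$ to the volume of smoothing windows. Section 3 defines the estimators, and Section 4 proves (1.1). Section 5 evaluates $\kappa_d$, and Section 6 lists what remains open.

## 2. GEOMETRIC FRAMEWORK

Let $d\ge2$ and let $\sigma$ be the uniform probability measure on $\mathbb S^d$. Fix $e_0\in\mathbb S^d$, with stabilizer $G=SO(d)$ in $SO(d+1)$. Let $D$ be the geodesic distance of the bi-invariant metric $-\operatorname{tr}(XY)$ on $SO(d+1)$. Positive constants $c,C$ may change from line to line and never depend on the sample size or the bandwidth.

A *section with finitely many poles* is a locally Lipschitz map
$$s:\mathbb S^d\setminus P\to SO(d+1),\qquad s(x)e_0=x,$$
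where $P$ is finite. Its distance and its *windows* are
$$D_s(x,y)=D(s(x),s(y)),\qquad W_h(x)=\{y\notin P: D_s(x,y)\le h\}.$$
The map $R\mapsto Re_0$ does not increase distances, so $W_h(x)$ lies in the cap of radius $h$ about $x$.

Near a pole we can write $s=s_0\gamma$, where $s_0$ is a smooth local section and $\gamma$ takes values in $G$. Bi-invariance gives
$$\big|D_s(x,y)-D(\gamma(x),\gamma(y))\big|\le D(s_0(x),s_0(y)).\tag{2.1}$$

Let $\tau_d\in\pi_{d-1}(G)$ be the clutching class of $SO(d+1)\to\mathbb S^d$. It is the boundary of a generator of $\pi_d(SO(d+1),G)\cong\pi_d(\mathbb S^d)$; see [18]. Since $G$ is a connected group, base points may be ignored.

**Definition 2.1.** Let $\Pi_k\subset\pi_{d-1}(G)$ consist of the classes represented by maps that factor through a finite CW complex of dimension at most $k$. Set
$$\kappa_d=\min\{k\ge0:\tau_d\in\Pi_k\}.$$

Fix a smooth triangulation of $G$. By cellular approximation, $\Pi_k$ consists of the classes represented by maps into the skeleton $G^{(k)}$. In particular it is a subgroup. Clearly $\kappa_d\le d-1$. We often write $\kappa$ for $\kappa_d$.

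The next lemma is a covering-number version of the deformation argument of Federer and Fleming [11].

**Lemma 2.2.** *Let $1\le k\le d-1$, and let $\gamma:\mathbb S^{d-1}\to G$ be a continuous map whose class is not in $\Pi_{k-1}$. For $0<\delta\le1$, the image of $\gamma$ contains at least $c\delta^{-k}$ points at mutual distances greater than $\delta$. The constant depends only on $d$.*

*Proof.* Put $m=\dim G$. In the barycentric subdivision of $G$, let $T$ be the subcomplex spanned by the barycentres of the simplices of dimension at least $k$. Then $\dim T\le m-k$, and $G\setminus T$ deformation retracts onto $G^{(k-1)}$.

Choose a maximal family of $N$ points of the image $I$ at mutual distances greater than $\delta$. Then $I$ is covered by $N$ closed balls of radius $\delta$, and $T$ is covered by $C\delta^{k-m}$ such balls. By bi-invariance, $TI^{-1}$ is covered by $CN\delta^{k-m}$ balls of radius $2\delta$. Its Haar probability in $G$ is thus at most $CN\delta^k$.

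If this number were less than $1$, some $g\in G$ would lie outside $TI^{-1}$. The map $g\gamma$ would avoid $T$ and so deform into $G^{(k-1)}$. As $G$ is connected, $g\gamma$ is homotopic to $\gamma$, a contradiction. $\square$

**Proposition 2.3.** *For every section with finitely many poles there is a constant $C$ such that, for each $h\in(0,1/2]$,*
$$\sigma(W_h(x))\le Ch^{d+\kappa_d}$$
*on a nonempty open set of points $x$.*

*Proof.* We may assume that $\kappa\ge1$ and that $h$ is small, the other cases being immediate.

Surround the poles by disjoint caps, and write $s=s_i\gamma_i$ on the $i$th cap with $s_i$ smooth. The section $s$ trivializes the bundle outside the caps. Collapsing this exterior to a point shows that the classes of the $\gamma_i$ on the boundaries of the caps add up to $\pm\tau_d$. Since $\Pi_{\kappa-1}$ is a subgroup not containing $\tau_d$, one of these classes lies outside it. Call the corresponding pole $o$, write $s=s_0\gamma$ there, and let $L$ be a Lipschitz constant of $s_0$.

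Apply Lemma 2.2 to $\gamma$ on the geodesic sphere of radius $h$ about $o$, with $\delta=(2L+4)h$. By (2.1), this gives $N\ge ch^{-\kappa}$ points $x_i$ on that sphere with $D_s(x_i,x_j)>4h$ for $i\neq j$. The windows $W_{2h}(x_i)$ are disjoint and lie in the cap of radius $3h$ about $o$. One of them therefore has measure at most $Ch^{d+\kappa}$. It contains $W_h(x)$ for all $x$ sufficiently close to its centre. $\square$

We now show that this volume is attained at all points simultaneously. To control the bias later, we place a parallelepiped inside each window.

**Proposition 2.4.** *Let $U$ be an open cap with centre $o$ and radius less than $\pi/2$. Identify $\mathbb S^d\setminus\{-o\}$ with $\mathbb R^d$ by stereographic projection, scaled so that $U=\{|y|<4\}$. There is a section with no pole other than $o$, smooth near $\mathbb S^d\setminus U$, with the following property. For all small $h$ and all $x\in U\setminus\{o\}$, some matrix $A=A(x,h)$ satisfies*
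$$x+A[0,1]^d\subset W_h(x),\qquad|\det A|\ge ch^{d+\kappa_d}.$$
*Neither $c$ nor the threshold for $h$ depends on $x$.*

*Proof.* **Step 1: the section.** Choose smooth sections $s_0$ on $\mathbb S^d\setminus\{-o\}$ and $s_1$ on $\mathbb S^d\setminus\{o\}$. Let $Q=[-1,1]^d$. The restriction of $s_0^{-1}s_1$ to $\partial Q$ represents $\pm\tau_d$. It is therefore homotopic to a map $\gamma_0:\partial Q\to G^{(\kappa)}$ that is simplicial for some rectilinear triangulation of $\partial Q$.

For a vertex $v$ of $G^{(\kappa)}$, let $t_v(y)$ be the barycentric coordinate of $\gamma_0(y)$ at $v$. Extend $t_v$ to $\mathbb R^d$ so that it is positively homogeneous of degree one. Then $\ell=\sum_vt_v$ is the maximum norm. On the cone $\widehat\Delta$ over a $(d-1)$-simplex $\Delta$ of $\partial Q$, every $t_v$ is linear. Put
$$\varepsilon=\frac1{2d},\qquad\phi_v=(t_v-\varepsilon\ell)_+,\qquad\Phi=\sum_v\phi_v.$$
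At most $d$ of the $t_v$ are nonzero at any point, so $\Phi\ge\ell/2$.

For $y\ne0$, let $\Gamma(y)$ be the point with barycentric coordinates $\phi_v(y)/\Phi(y)$. It lies in every simplex containing $\gamma_0(y/\ell(y))$, so $\Gamma|_{\partial Q}$ is homotopic to $\gamma_0$. The map $\Gamma$ is locally Lipschitz, and $\Phi\ge\ell/2$ gives
$$D(\Gamma(y),\Gamma(y'))\le C\,\frac{|y-y'|}{\ell(y')},\qquad y,y'\in\widehat\Delta\setminus\{0\}.\tag{2.2}$$
Define $s=s_0\Gamma$ on $0<|y|\le2$, and $s=s_1$ outside $\{|y|<3\}$. On the remaining annulus use a Lipschitz homotopy from $\Gamma$ to $s_0^{-1}s_1$. One exists because these are homotopic Lipschitz maps into a compact manifold.

**Step 2: directions along which $\Gamma$ is constant.** Fix $x\in\widehat\Delta\setminus\{0\}$. Let $V$ be the vertex set of $\gamma_0(\Delta)$, so that $|V|\le\kappa+1$. For $v\in V$ put
$$q_v=\phi_v(x)/\Phi(x),\qquad t_v^*=\varepsilon+(1-|V|\varepsilon)q_v.$$
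The $t_v^*$ sum to $1$. Share the weight $t^*_v$ equally among the vertices of $\Delta$ sent to $v$. This defines $z_1\in\Delta$ with $t_v(z_1)=t_v^*$ and with all barycentric coordinates at least $\varepsilon/d$. There are finitely many simplices, so $\widehat\Delta$ contains the closed ball of radius $b$ about $z_1$, for some $b\in(0,1/2]$ independent of $x$.

Extend the $t_v$ linearly from $\widehat\Delta$, and let $E$ be the subspace on which $(t_v)_{v\in V}$ is proportional to $(t_v^*)_{v\in V}$. Then $z_1\in E$ and $\dim E\ge d-\kappa$. For $z\in E\cap\widehat\Delta$,
$$t_v(z)-\varepsilon\ell(z)=\mu q_v,\qquad\mu=(1-|V|\varepsilon)\ell(z)\ge0.$$
Hence $\phi_v(x+z)=(\Phi(x)+\mu)q_v$, both when $q_v>0$ and when $q_v=0$. It follows that
$$\Gamma(x+z)=\Gamma(x),\qquad z\in E\cap\widehat\Delta.\tag{2.3}$$

**Step 3: the parallelepiped.** Suppose $0<|x|\le1$ and let $\delta>0$ be small. Choose an orthonormal basis with $e_1=z_1/|z_1|$ and $e_1,\dots,e_{d-\kappa}\in E$. Set
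$$z_i=z_1+be_i\quad(2\le i\le d-\kappa),\qquad z_i=z_1+b\delta e_i\quad(i>d-\kappa).$$
Let $A$ have columns $\delta z_1,\dots,\delta z_d$. Then $|\det A|\ge b^{d-1}\delta^{d+\kappa}$.

Take $y=x+Aa$ with $a\in[0,1]^d$. Define $y'$ in the same way, with $z_i$ replaced by $z_1$ for $i>d-\kappa$. Both points lie in $\widehat\Delta\setminus\{0\}$, and $\Gamma(y')=\Gamma(x)$ by (2.3). Since $\ell$ is linear on $\widehat\Delta$ and $\ell(z_i)\ge1/2$,
$$|y-y'|\le b\delta^2\sum_ia_i,\qquad\ell(y')\ge\frac\delta2\sum_ia_i.$$
By (2.2) and (2.1), $D_s(x,y)\le C\delta$.

For $1<|x|<4$, the same bound holds with $A=\delta I$, because $s$ is Lipschitz on $1/2\le|y|\le5$. In both cases take $\delta=h/C$. $\square$

## 3. STATISTICAL MODEL AND ESTIMATORS

Let $X_1,\dots,X_n$ be independent with density $f$ relative to $\sigma$. Fix $\beta,M>0$, and let $\mathcal F$ be the set of densities with $\|f-1\|_\beta\le M$. The Hölder norm $\|\cdot\|_\beta$ is defined in a finite atlas. It controls the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones.

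We consider estimators and risks of the form
$$\widehat f(x)=\frac1n\sum_{i=1}^n\omega_x(X_i),\qquad\mathcal R_n(\widehat f)=\sup_{f\in\mathcal F}\ \sup_{x\notin P}\ \mathbb E_f\big(\widehat f(x)-f(x)\big)^2.$$
The weights $\omega_x\in L^2(\sigma)$ are deterministic and may depend on $n$. Write $u_x(y)=y-\langle x,y\rangle x$ for the tangential coordinate at $x$. The estimator is called a *rotation-coordinate estimator* if the following conditions hold.

- **(A1)** The section $s$ has finitely many poles and does not depend on $n$.
- **(A2)** The kernel $K:[0,\infty)\to[0,\infty)$ is fixed and Lipschitz, vanishes on $[1,\infty)$, and has $K(0)>0$.
- **(A3)** There is a deterministic bandwidth $h=h_n\in(0,1/2]$ such that every $\omega_x$ vanishes outside $W_h(x)$.
- **(A4)** For $x$ in a fixed nonempty open set $O\subset\mathbb S^d\setminus P$,
$$\omega_x(y)=q_x(u_x(y))\,K\big(D_s(x,y)/h\big),$$
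where $q_x$ is a polynomial of degree at most a fixed integer $p$. Its coefficients may depend on $x$ and $n$.

For $p=0$, condition (A4) permits any deterministic normalization. Under (A2) it covers both estimators of [9]. In particular it covers the pole-corrected one, which on $\mathbb S^d$ reads
$$\widehat f^{PC}(x)=\frac1{nB_h(x)}\sum_{i=1}^nK\Big(\frac{D_s(x,X_i)}h\Big),\qquad B_h(x)=\int K\Big(\frac{D_s(x,y)}h\Big)d\sigma(y).\tag{3.1}$$
Larger $p$ allows local linear and higher-order corrections, as in [14]. Outside $O$, only the support condition (A3) is imposed.

## 4. ASYMPTOTIC PROPERTIES

### 4.1. Bias

We first show that no polynomial factor can remove the bias at a regular point.

**Theorem 4.1.** *Under (A1)–(A4), for each $x_0\in O$ there is $c>0$ such that*
$$\sup_{f\in\mathcal F}\big|\mathbb E_f\widehat f(x_0)-f(x_0)\big|\ge ch^\beta.$$

*Proof.* Use $u=u_{x_0}(y)$ as a coordinate on the hemisphere centred at $x_0$. The window lies in $\{|u|\le h\}$, where $\sigma$ is comparable to Lebesgue measure. Since $s$ is Lipschitz near $x_0$, there is $a\in(0,1)$ such that $K(D_s(x_0,y)/h)\ge K(0)/2$ for $|u|\le ah$.

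Fix a smooth $\psi$ supported in the unit ball, with $0\le\psi\le1=\psi(0)$. For a ball $B(v,r)\subset B(0,h)$, let
$$g(y)=\epsilon r^\beta\psi\big((u-v)/r\big)$$
on the hemisphere, and $g=0$ elsewhere. For a small fixed $\epsilon>0$, the function $f(y)=1+g(y)-g(-y)$ belongs to $\mathcal F$. The biases at $x_0$ under $f$ and under the uniform density differ by
$$\Lambda=\int\omega_{x_0}g\,d\sigma-g(x_0).$$
It suffices to choose $v$ and $r$ so that $|\Lambda|\ge ch^\beta$. Put $H=\max_{|u|\le h}|q_{x_0}(u)|$.

Suppose $H\le h^{-d}$. Take $v=0$ and $r=\delta h$. The integral is at most $C\delta^d\epsilon r^\beta$ in absolute value, while $g(x_0)=\epsilon r^\beta$. A small fixed $\delta$ gives the claim.

Suppose $H>h^{-d}$. Rescale by $h$ and use the equivalence of norms on polynomials of degree at most $p$. This gives a point $v$ with $ah/3\le|v|\le2ah/3$ and $|q_{x_0}(v)|\ge cH$. It also gives $|\nabla q_{x_0}|\le CH/h$ on $B(0,h)$. For a small fixed $\delta<a/3$, the polynomial then has constant sign and modulus at least $cH/2$ on $B(v,\delta h)$. With $r=\delta h$ we have $g(x_0)=0$ and $|\Lambda|\ge cHh^{d+\beta}\ge ch^\beta$. $\square$

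### 4.2. Variance and the optimal rate

A small bias requires a small bandwidth. The narrow windows of Proposition 2.3 then produce a large variance.

**Theorem 4.2.** *Under (A1)–(A4), for all $n\ge1$,*
$$\mathcal R_n(\widehat f)\ge c\max\Big\{h^{2\beta},\ \min\Big(1,\frac1{nh^{d+\kappa_d}}\Big)\Big\}\ge c\,n^{-2\beta/(2\beta+d+\kappa_d)}.$$

*Proof.* The term $h^{2\beta}$ comes from Theorem 4.1. For the other term take $f=1$ and a point $x$ given by Proposition 2.3. Put $\mu=\int\omega_x\,d\sigma$.

If $\mu<1/2$, the squared bias is at least $1/4$. Otherwise, (A3) and the Cauchy–Schwarz inequality give $\int\omega_x^2\,d\sigma\ge\mu^2/\sigma(W_h(x))$. As $\sigma(W_h(x))\le1/2$,
$$\operatorname{Var}\widehat f(x)\ge\frac{\mu^2}n\Big(\frac1{\sigma(W_h(x))}-1\Big)\ge\frac1{8n\,\sigma(W_h(x))}\ge\frac c{nh^{d+\kappa}}.$$
The second inequality of the theorem follows by comparing $h$ with $n^{-1/(2\beta+d+\kappa)}$. $\square$

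**Theorem 4.3.** *Let $U$ and $s$ be as in Proposition 2.4, and let $K$ satisfy (A2). For all small $h$ there is a rotation-coordinate estimator with*
$$\mathcal R_n(\widehat f)\le C\Big(h^{2\beta}+\frac1{nh^{d+\kappa_d}}\Big).$$
*Its weights have the form in (A4) at every $x\notin U$. If $\beta\le2$, it equals (3.1) outside $U$. If $\beta\le1$, it equals (3.1) everywhere.*

*Proof.* Densities in $\mathcal F$ are uniformly bounded. It therefore suffices to obtain, uniformly in $x$, a bias $O(h^\beta)$ and the bound $\int\omega_x^2\,d\sigma\le Ch^{-d-\kappa}$. Fix $a\in(0,1)$ with $K\ge K(0)/2$ on $[0,a]$. For $x\notin U$, the window $W_{ah}(x)$ contains a cap of radius $ch$ about $x$, so $B_h(x)\ge ch^d$.

*Case $\beta\le1$.* Use (3.1). The weights are nonnegative, integrate to one and are supported within distance $h$ of $x$. The bias is thus $O(h^\beta)$. Proposition 2.4 applied with $ah$ gives $B_h(x)\ge ch^{d+\kappa}$ in $U\setminus\{o\}$. Finally, $\int\omega_x^2\,d\sigma\le\|K\|_\infty/B_h(x)$.

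*Case $\beta>1$, $x\in U\setminus\{o\}$.* We transport an endpoint kernel, of the kind used in [16], to the parallelepiped. Put $p=\lceil\beta\rceil-1$. Fix a polynomial $q$ such that $\int_{[0,1]^d}qR=R(0)$ for all polynomials $R$ of degree at most $p$. Write $d\sigma=J(y)\,dy$ in the stereographic chart, and set
$$\omega_x(y)=\frac{q(A^{-1}(y-x))}{|\det A|\,J(y)}\quad\text{on }x+A[0,1]^d,$$
with $\omega_x=0$ elsewhere. The parallelepiped lies in $W_h(x)$ and so has diameter $O(h)$. Taylor's formula gives
$$\mathbb E_f\widehat f(x)=\int_{[0,1]^d}q(t)f(x+At)\,dt=f(x)+O(h^\beta).$$
Also $\int\omega_x^2\,d\sigma\le C/|\det A|\le Ch^{-d-\kappa}$.

*Case $1<\beta\le2$, $x\notin U$.* Use (3.1), so that $\int\omega_x^2\,d\sigma\le Ch^{-d}$. Write $u=u_x(y)$. Smoothness of $s$ gives, uniformly in $x$,
$$D_s(x,y)=\|\log(s(x)^{-1}s(y))\|=\|L_xu\|+O(|u|^2),$$
with $L_x$ linear. As $K$ is Lipschitz, replacing $u$ by $-u$ changes $K(D_s(x,y)/h)$ by $O(h)$ on $|u|\le h$. This reflection preserves $\sigma$, so
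$$\int u\,\omega_x\,d\sigma=O(h^{d+2})/B_h(x)=O(h^2).$$
A first-order expansion of $f$ now gives a bias $O(h^\beta)$.

*Case $\beta>2$, $x\notin U$.* On polynomials in $u$ of degree at most $p=\lceil\beta\rceil-1$, consider the inner product with weight $K(D_s(x,y)/h)\,d\sigma(y)$. Let $q_x$ represent evaluation at $0$, and use the weights in (A4). Equivalence of norms gives
$$q_x(0)=\|q_x\|^2\ge ch^d\max_{|u|\le h}|q_x(u)|^2.$$
Hence $|\omega_x|\le Ch^{-d}$ on a support of measure $O(h^d)$. These weights reproduce the value at $x$ of the Taylor polynomial of $f$, and both bounds follow. $\square$

Taking $h\asymp n^{-1/(2\beta+d+\kappa_d)}$ matches the two theorems.

**Corollary 4.4.** *For every $d\ge2$ and $\beta>0$, the best order of $\mathcal R_n$ attainable under (A1)–(A4) is $n^{-2\beta/(2\beta+d+\kappa_d)}$.*

## 5. EVALUATION OF THE EXPONENT

Let $v_2$ be the $2$-adic valuation. If $v_2(N)=4i+j$ with $0\le j\le3$, the Radon–Hurwitz number is $\rho(N)=8i+2^j$. Adams [1] proved that $\mathbb S^d$ carries at most $\rho(d+1)-1$ pointwise independent vector fields.

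**Theorem 5.1.** *Let $d\ge2$.*

1. *We have $\kappa_d\ge d-\rho(d+1)$.*
2. *We have $\kappa_3=\kappa_7=0$. For every other $d\not\equiv15\pmod{16}$, $\kappa_d=d-\rho(d+1)$.*
3. *Suppose $a=v_2(d+1)\ge4$, and let $r$ be the least positive integer with $r+v_2(r)\ge a$. Then*
$$\kappa_d\le d-2r\le d-\rho(d+1)+2+2\log_2a.$$
4. *We have $\kappa_{15}=7$, whereas $15-\rho(16)=6$.*

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | 11 | 15 | 23 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\rho(d+1)$ | 1 | 4 | 1 | 2 | 1 | 8 | 1 | 4 | 9 | 8 |
| $\kappa_d$ | 1 | 0 | 3 | 3 | 5 | 0 | 9 | 7 | 7 | 15 |
| Best under (A1)–(A4) | 4/7 | 4/7 | 4/11 | 4/12 | 4/15 | 4/11 | 4/23 | 4/22 | 4/26 | 4/42 |
| Minimax | 4/6 | 4/7 | 4/8 | 4/9 | 4/10 | 4/11 | 4/14 | 4/15 | 4/19 | 4/27 |

TABLE 1. Exponents $\alpha$ of the risk $n^{-\alpha}$ for $\beta=2$. The best rotation-coordinate rate is faster on $\mathbb S^{11}$ than on $\mathbb S^{10}$.

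### 5.1. A factorization criterion

Cohomology has coefficients in $\mathbb F_2$ unless stated otherwise, and $\Sigma$ denotes suspension.

Let $X=A\cup_\alpha e^d$ be a finite complex with $\dim A\le d-2$, and let $g:(X,A)\to(SO(d+1),G)$ be a map. Evaluation at $e_0$ induces a map $X/A=\mathbb S^d\to\mathbb S^d$, of some degree $j$. Let $\xi_g$ be the bundle of rank $d+1$ on $\Sigma X$ with clutching map $g$. Then
$$[g\circ\alpha]=j\tau_d,\qquad w_{d+1}(\xi_g)\ne0\iff j\text{ is odd}.\tag{5.1}$$
The first statement is the definition of $\tau_d$ as a boundary. For the second, the Euler class of $\xi_g$ is the obstruction to extending the section $e_0$ from one cone of $\Sigma X$ over the other. It is therefore $\pm j$ times a generator.

Let $\Omega$ be the base component of $\Omega^2BSO$. Define $y_i\in H^i(\Omega)$ by requiring that $w_{i+2}$ pull back to $\Sigma^2y_i$ under the evaluation map $\Sigma^2\Omega\to BSO$.

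**Lemma 5.2.** *Let $d$ be odd. Let $V$ be a finite connected complex with a map $F:V\to\Omega$, and let $V'$ be a nonempty subcomplex with $\dim V'\le k-1\le d-3$. Suppose that the class $F^*y_{d-1}\in H^{d-1}(V)\cong H^{d-1}(V/V')$ has nonzero pullback under some $\varphi:\mathbb S^{d-1}\to V/V'$. Then $\kappa_d\le k$.*

*Proof.* Consider the cofibre sequence
$$V/V'\xrightarrow{\ \partial\ }\Sigma V'\to\Sigma V\to\Sigma(V/V').$$
Put $A=\Sigma V'$, $\alpha=\partial\circ\varphi$ and $X=A\cup_\alpha e^d$. There is an induced map $X\to\Sigma V$, which gives $\Sigma\varphi$ after collapsing $A$. Hence $\Sigma F^*y_{d-1}$ is nonzero on $X$. The composite
$$\Sigma X\to\Sigma^2V\to\Sigma^2\Omega\to BSO$$
thus classifies a stable bundle with $w_{d+1}\ne0$.

The pair $(SO,SO(d+1))$ is $d$-connected, and $(SO(d+1),G)$ is $(d-1)$-connected. The clutching map of this bundle can therefore be deformed to a map $g:(X,A)\to(SO(d+1),G)$. By (5.1), $g\circ\alpha$ represents an odd multiple of $\tau_d$. For odd $d$ we have $2\tau_d=0$ [18, §23]. So $\tau_d$ factors through $A$, which has dimension at most $k$. $\square$

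We obtain maps to $\Omega$ from the usual bundles on suspended projective spaces. Stiefel–Whitney classes on these spaces are studied in [19].

Let $\mathbb K=\mathbb C$ or $\mathbb H$, of real dimension $b$. Let $\lambda_1,\lambda$ be the tautological bundles of the two factors of $\mathbb KP^1\times\mathbb KP^m$, and let $u,z$ be their classes $w_b$. The real virtual bundle
$$\operatorname{Hom}_{\mathbb K}(\lambda_1,\lambda)-\lambda_1-\lambda+\mathbb R^b$$
vanishes on each factor, so it descends to $\Sigma^b\mathbb KP^m$. Since $u^2=0$, its total Stiefel–Whitney class is
$$\frac{1+u+z}{(1+u)(1+z)}=1+u(z+z^2+\cdots).$$
Taking adjoints gives
$$F_{\mathbb K}:\Sigma^{b-2}\mathbb KP^m\to\Omega,\qquad F_{\mathbb K}^*y_{bi+b-2}=\Sigma^{b-2}z^i\ne0\quad(1\le i\le m).\tag{5.2}$$

We also use two classical facts [7, 15]. The space $\Omega\simeq SO/U$ has a CW model of finite type with cells in even dimensions only. The ring $H^*(\Omega)$ is polynomial, with one generator in each degree congruent to $2$ modulo $4$.

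**Lemma 5.3.** *If $i\ge10$ and $i\equiv2\pmod8$, every class in $H^i(\Omega)$ annihilated by $Sq^2$ is decomposable.*

*Proof.* Products vanish on a suspension. By (5.2) for $\mathbb H$, the classes $y_6,y_{10},\dots$ are therefore indecomposable and can serve as the generators in their degrees.

Wu's formula, taken modulo products, gives $Sq^ky_j=\binom{j+1}ky_{j+k}$. Thus $y_j^2=y_{2j}$ for even $j$, and
$$Sq^2y_j=y_{j+2}=y_{(j+2)/2}^2\qquad(j\equiv2\bmod4).$$
Let $I$ be the ideal of classes of positive degree. The operation $Sq^2$ sends every generator, including the one of degree $2$, into $I^2$. It is a derivation because $Sq^1=0$. Hence $Sq^2(I^2)\subset I^3$.

For our $i$, the class $y_{(i+2)/2}$ is a generator, so its square is not in $I^3$. No element of $y_i+I^2$ is therefore annihilated by $Sq^2$. $\square$

### 5.2. Proof of Theorem 5.1

*Part 1.* The pair $(SO(d),SO(\kappa+1))$ is $\kappa$-connected. A map from a complex of dimension $\kappa$ to $SO(d)$ thus deforms into $SO(\kappa+1)$. The structure group of $T\mathbb S^d$ reduces to this subgroup, which yields $d-\kappa-1$ independent vector fields. Adams's theorem gives $d-\kappa\le\rho(d+1)$.

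*Part 2.* The spheres $\mathbb S^3$ and $\mathbb S^7$ are parallelizable, so $\kappa_3=\kappa_7=0$. In the other cases only the upper bound remains. For even $d$ it is the trivial bound $\kappa_d\le d-1$.

If $\rho(d+1)=b\in\{2,4\}$, write $d+1=b(m+1)$. Apply Lemma 5.2 to (5.2), with $V=\Sigma^{b-2}\mathbb KP^m$ and $V'=\Sigma^{b-2}\mathbb KP^{m-1}$. The quotient is $\mathbb S^{d-1}$, and taking $\varphi$ to be the identity gives $\kappa_d\le d-b$.

It remains to treat $d\equiv7\pmod{16}$, $d\ge23$, where $\rho(d+1)=8$. Write $d=4m+3$, so that $4$ divides $m-1$. All homotopy groups of quotient spaces used below are in the stable range. Recall from [21] that $\pi_3^s=\mathbb Z/24$ is generated by the Hopf map $\nu$, that $12\nu=\eta^3$, and that $\pi_4^s=0$.

The space $\mathbb HP^m/\mathbb HP^{m-2}$ is the Thom space of $m-1$ copies of the Hopf bundle over $\mathbb S^4$. Its top cell is therefore attached by $\pm(m-1)\nu$. A cellular representative of $F_{\mathbb H}$ induces
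$$\overline F:\ \mathbb S^{d-5}\cup_{\pm(m-1)\nu}e^{d-1}\longrightarrow Y:=\Omega^{(d-1)}/\Omega^{(d-9)}.$$
By (5.2), $y_{d-1}$ is nonzero on the top cell. Put
$$Z=\Omega^{(d-3)}/\Omega^{(d-9)},\qquad Z'=\Omega^{(d-3)}/\Omega^{(d-7)}.$$
Let $\iota:\mathbb S^{d-5}\to Z$ be the restriction of $\overline F$, and let $\iota'$ be its projection to $Z'$. We claim that $\iota\eta^2=0$.

Apart from the base point, $Z'$ has cells only in dimensions $d-5$ and $d-3$. Since $Sq^2$ detects $\eta$, the group $\pi_{d-4}(Z')$ is the cokernel of the dual operation
$$Sq^2_*:H_{d-3}(\Omega;\mathbb F_2)\to H_{d-5}(\Omega;\mathbb F_2).$$
Under this identification, $\iota'\eta$ is the homology class of $\iota'$. It vanishes in the cokernel exactly when $F_{\mathbb H}^*$ annihilates the kernel of $Sq^2$ on $H^{d-5}(\Omega)$. By Lemma 5.3 that kernel consists of decomposables, and these vanish on $\Sigma^2\mathbb HP^m$. Hence $\iota'\eta=0$.

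By exactness, $\iota\eta$ factors through $\Omega^{(d-7)}/\Omega^{(d-9)}$, a wedge of spheres of dimension $d-7$. Since $\pi_4^s=0$, we get $\iota\eta^2=0$, as claimed.

Now $3(m-1)\nu$ is a multiple of $\eta^3$, so its composite with $\iota$ is zero. The top cell defines an element of $\pi_{d-1}(Y,Z)$, and three times this element has zero boundary. It therefore comes from some $\varphi\in\pi_{d-1}(Y)$. As $3$ is odd, $\varphi^*y_{d-1}\ne0$. Lemma 5.2, with $V=\Omega^{(d-1)}$ and $V'=\Omega^{(d-9)}$, gives $\kappa_d\le d-8$.

*Part 3.* Write $d+1=2m$, and put $V=\mathbb CP^{m-1}$ and $V'=\mathbb CP^{m-r-1}$. By Atiyah–Todd and Adams–Walker [4, 2], the order of the Hopf bundle $\lambda$ in the reduced group $J(\mathbb CP^{r-1})$ has $2$-adic valuation
$$\max_{1\le i\le r-1}\big(i+v_2(i)\big).$$
By the choice of $r$ this is at most $a-1=v_2(m)$. So $m\lambda$ has odd order and is stably fibre homotopy trivial at the prime $2$.

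Up to suspension, $V/V'$ is dual to the Thom spectrum of $-m\lambda$ over $\mathbb CP^{r-1}$ [3]. There is consequently a stable map $\mathbb S^{2m-2}\to V/V'$ of odd degree on the top cell. This is the argument indicated in [8, Proposition 3.3 and Remark 3.6].

The quotient is $(2m-2r-1)$-connected, and $m\ge2^{a-1}\ge2a\ge2r$. By Freudenthal's theorem the stable map is represented by an actual map $\varphi$. Lemma 5.2 applied to $F_{\mathbb C}$ gives $\kappa_d\le d-2r$. Finally, $r\le a$ implies $r\ge a-\log_2a$, and $\rho(d+1)\le2a+2$. This proves the second inequality.

*Part 4.* For $d=15$ we have $r=4$, so $\kappa_{15}\le7$. Suppose that $\kappa_{15}\le6$.

Lifting to the double cover, we can write $\tau_{15}=[g\circ\alpha]$, where $A$ is the $6$-skeleton of $\operatorname{Spin}(15)$, the map $g:A\to SO(15)$ is the projection, and $\alpha:\mathbb S^{14}\to A$. By the definition of $\tau_{15}$, the map $g$ extends to $X=A\cup_\alpha e^{15}\to SO(16)$ with $j=1$ in (5.1). The bundle $\xi=\xi_g$ on $\Sigma X$ then has $w_{16}\ne0$. We compute its Pontryagin class $p_4\in H^{16}(\Sigma X;\mathbb Z)\cong\mathbb Z$ in two ways.

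For an oriented bundle, Wu's formula for the Pontryagin square [20] states that
$$\mathfrak P(w_8)\equiv p_4+2\,(w_{16}+w_2w_{14}+w_4w_{12}+w_6w_{10})\pmod4.$$
The complex $\Sigma X$ has no cells in dimensions $8$ to $15$. Hence $p_4\equiv2\pmod4$.

On the other hand, $\operatorname{Spin}(15)$ is $2$-connected and has $\pi_4=0$. The Hurewicz theorem gives $H_i(A;\mathbb Z)=0$ for $i=1,2,4$. So the even integral cohomology of $\Sigma A$ is torsion-free. By the Atiyah–Hirzebruch spectral sequence, whose differentials have torsion image, the complex $K$-group $K^0(\Sigma A)$ is torsion-free. The Chern character is therefore injective on it.

Let $\zeta=\xi\otimes\mathbb C-16$. Its Chern character lies in degrees divisible by $4$, hence in degrees $4$ and $16$. Products vanish on $\Sigma X$, so the component of degree $16$ is $-p_4/7!$. With the Adams operation $\psi^2$,
$$\operatorname{ch}(\psi^2\zeta-4\zeta)=-(2^8-4)\frac{p_4}{7!}=-\frac{p_4}{20}.$$
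By injectivity, $\psi^2\zeta-4\zeta$ restricts to zero on $\Sigma A$. It thus comes from $\Sigma X/\Sigma A=\mathbb S^{16}$, where the Chern character is integral. Hence $20$ divides $p_4$, contradicting $p_4\equiv2\pmod4$. $\square$

## 6. CONCLUSION

Under (A1)–(A4), no choice of section or pole correction recovers the minimax pointwise rate uniformly on $\mathbb S^d$, $d\ge2$, unless $d=3$ or $7$. Near some pole the selected rotations must spread over at least $\kappa_d$ dimensions, which divides the nearby observations among at least $ch^{-\kappa_d}$ windows. A suitable section with one pole loses nothing more. The loss is given by the Radon–Hurwitz formula in fifteen residue classes modulo $16$, while on $\mathbb S^{15}$ a further obstruction costs one more dimension.

We have not found the value of $\kappa_d$ for $d\equiv15\pmod{16}$, $d\ge31$. In the first such case Theorem 5.1 gives $21\le\kappa_{31}\le23$. Our lower bound also does not address sections with cuts or depending on $n$, combinations of several sections, location-dependent or data-driven bandwidths, kernels of unbounded support, or integrated risks.
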